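# A Short Proof of the Error Bounds for Fully Inexact Generalized ADMM, and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the deterministic and probabilistic bounds of Hamadouche, Wu, Wallace and Mota for a generalized ADMM with two inexact proximal steps. Their main theorem cannot be proved as printed, because it is false. It fails for a nonconvex problem solved without errors, and for a convex problem with the stated type of error. We give a corrected inequality with a proof of a few lines, which uses neither the multiplier update nor subdifferential calculus. For $\varepsilon$-subgradient errors, which the original proof uses, it recovers the four bounds derived from the main theorem and removes their residual terms. The probabilistic ones require conditional mean independence. For these errors and convex objectives, we also prove the main inequality unchanged when the first proximal matrix has condition number at most $7+4\sqrt3$, and we show that this threshold is optimal. For the errors originally stated, we give correction terms that are attained with equality.

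*Index Terms:* ADMM; inexact proximal operators; error bounds; approximate computing.

## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) goes back to Glowinski and Marrocco [1] and Gabay and Mercier [2]. In its linearized form, each iteration evaluates two proximal operators. When these evaluations are truncated or carried out in low precision, one needs to know how their errors accumulate.

Hamadouche, Wu, Wallace and Mota [3] studied this question for a scheme they call WLM-ADMM. They deduce all their bounds from one inequality, [3, Theorem 1]. We show that this inequality needs correction, and we give a short proof of what is true. We begin with the two notions of inexactness involved.

### A. Background

For $M\succeq0$, write $\|y\|_M^2=\langle My,y\rangle$. Let $q$ be a proper function, $\Gamma$ a vector, and $p\in\operatorname{dom}q$.

**Definition 1 (Proximal point).** Put $\phi(y)=q(y)+\frac12\|y-\Gamma\|^2$. When $\phi$ has a unique minimizer, it is denoted by $\operatorname{prox}_q(\Gamma)$.

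**Definition 2 (Defect).** The defect of $p$ at $y\in\operatorname{dom}q$ is

$$
d(y):=q(p)-q(y)-\langle\Gamma-p,\,p-y\rangle=\phi(p)-\phi(y)+\tfrac12\|p-y\|^2. \tag{1}
$$

The equality follows by expanding the squares.

**Definition 3 (Approximate proximal points [4], [5]).** The point $p$ is an approximation with tolerance $\varepsilon\ge0$

- of *type 1* if $\phi(p)\le\inf\phi+\varepsilon$;
- of *type 2* if $d(y)\le\varepsilon$ for all $y\in\operatorname{dom}q$, that is, if $\Gamma-p$ is an $\varepsilon$-subgradient of $q$ at $p$.

By (1), type 2 implies type 1. The converse is false.

### B. Problem statement

Write $w=(x,z)$ and $K=[A\ \ B]$, and consider

$$
\text{minimize } f(w):=g(x)+h(z)\quad\text{subject to } Kw=c. \tag{2}
$$

Given $L\succ0$ and $\lambda>0$, set

$$
H=L/\lambda,\quad \Sigma_1=I-A^\top HA,\quad \Sigma_2=I-B^\top HB,\quad P=\operatorname{diag}(\Sigma_1,I).
$$

The theorems of [3] concern the following iteration, for $i\ge1$:

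$$
\begin{aligned}
x^i&\approx\operatorname{prox}_g(\Gamma_1^i), &\Gamma_1^i&=\Sigma_1x^{i-1}-A^\top H(Bz^{i-1}-c+v^{i-1}),\\
z^i&\approx\operatorname{prox}_h(\Gamma_2^i), &\Gamma_2^i&=\Sigma_2z^{i-1}-B^\top H(Ax^{i}-c+v^{i-1}),\\
v^i&=v^{i-1}+Kw^i-c.
\end{aligned} \tag{3}
$$

The two tolerances are $\varepsilon_g^i$ and $\varepsilon_h^i$, and $\varepsilon^i$ is their sum. The residual is

$$
r^i=(r_x^i,r_z^i)=\bar w^i-w^i,\qquad \bar w^i=(\bar x^i,\bar z^i)=\big(\operatorname{prox}_g(\Gamma_1^i),\operatorname{prox}_h(\Gamma_2^i)\big).
$$

Thus the error-free iterate is the exact step from the current input, as in the companion paper [6, Assumption 3]. Our counterexamples are unchanged if it is taken from a separate exact run instead.

Fix a reference point $w\in\operatorname{dom}f$. Put $e^i=w^i-w$ and $u^i=v^{i-1}+Ax^i+Bz^{i-1}-c$. The quantity to be bounded is

$$
G_N=\sum_{i=1}^N\Big[f(w^i)-f(w)+\langle Hu^i,Ke^i\rangle\Big]. \tag{4}
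$$

With $N=k+1$, Theorem 1 of [3] asserts that

$$
G_N\le\tfrac12\|e^0\|_P^2+\sum_{i=1}^N\varepsilon^i-\langle Pr^N,e^N\rangle \tag{5}
$$

whenever $w$ is feasible, $\Sigma_1,\Sigma_2\succ0$, the errors are of type 1, and $g,h$ are lower-$\mathcal C^2$ (locally convex after adding a quadratic).

**Remark 1.** We adopt two readings of the notation in [3]. The undefined residual of the reference point is zero, as it is in the last line of that proof and in the statement for optimal $w$. The factor $v^{k+1}-v^k$ inside a sum over $i$ means $v^{i+1}-v^i$. Our counterexamples use optimal $w$ and apply with either choice of index.

### C. Related work

He and Yuan [7] proved the ergodic $O(1/N)$ rate for exact and linearized ADMM. The auxiliary multiplier $u^i$ and the telescoping of weighted distances belong to that line of analysis.

The shortest treatment we know is by Lu and Yang [8]. They rewrite the three ADMM updates as one primal-dual inclusion with a coupled block matrix, apply convexity-concavity, and telescope. Their inexact version allows additive errors in the inclusion on a bounded region.

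Schmidt, Le Roux and Bach [9] and Rasch and Chambolle [5] handle type-1 errors by decomposing an $\varepsilon$-subdifferential. Their bounds contain $\sqrt{\varepsilon^i}$ at every iteration, and [5] observes that these terms disappear for type 2.

For proximal gradient descent, [6, Theorem 1] contains the same sum of residual terms as the convex case of our Theorem 1(c). The use of martingale concentration for such terms also appears in [6].

### D. Our approach

We regard the two primal updates as one approximate proximal step for $f$. Each summand of (4) is then the defect of that step plus a term that telescopes, and (1) bounds the defect directly.

The telescoping is the standard step also used in [3], [7] and [8]. What we remove is the work around it: the primal-dual inclusion, the coupled metric, the $\varepsilon$-subdifferential decomposition and the boundedness assumption. Part of this saving is possible because (4) differs from the primal-dual gap studied in [5] and [8]. Two displays replace the chain (45)–(90) of [3].

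### E. Contributions

Theorem 1 is the corrected main theorem. Parts (b) and (c) use the errors stated in [3], and part (b) applies under all the printed hypotheses. Part (a) uses the errors that occur in the proof in [3].

Theorem 2 gives conditions under which (5) itself holds, and Theorem 3 gives the probabilistic bounds. Three examples disprove the printed theorem and show that Theorems 1 and 2 are sharp.

### F. Organization

Section II contains the bounds and their proofs, Section III the examples, and Section IV the conclusion. Two standard facts are recalled in the Appendix.

## II. MAIN RESULTS

### A. Assumptions

The labels below are local to this paper. Assumption P.1 is in force throughout, and the others are invoked where needed.

**Assumption 1 (Problem data).**

- **P.1** The functions $g,h$ are proper, and $\Sigma_1\succeq0$.
- **P.2** For some $\mu\in[0,1)$, the functions $g+\frac\mu2\|\cdot\|^2$ and $h+\frac\mu2\|\cdot\|^2$ are closed and convex. The *convex case* is $\mu=0$.
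- **P.3** We have $\Sigma_1\succ0$ and $\lambda_{\max}(\Sigma_1)/\lambda_{\min}(\Sigma_1)\le\kappa:=7+4\sqrt3$.

**Assumption 2 (Errors).**

- **M.1** Both steps in (3) are of type 1.
- **M.2** Both steps in (3) are of type 2.
- **M.3** The tolerances $\varepsilon_g^i,\varepsilon_h^i$ are random variables in $[0,\varepsilon_0]$. Each sequence is conditionally mean independent with constant mean:
$$
\mathbb E[\varepsilon_g^i\mid\varepsilon_g^1,\dots,\varepsilon_g^{i-1}]=\bar\varepsilon_g,\qquad \mathbb E[\varepsilon_h^i\mid\varepsilon_h^1,\dots,\varepsilon_h^{i-1}]=\bar\varepsilon_h.
$$
We write $\bar\varepsilon=\bar\varepsilon_g+\bar\varepsilon_h$.
- **M.4** Each of $r_x^1,r_z^1,r_x^2,\dots$ has mean zero given everything computed before it. The point $w$ is deterministic, and $\|\bar x^i-x\|,\|\bar z^i-z\|\le R$ almost surely for a constant $R$.

### B. Scenario 1: Deterministic errors

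**Theorem 1 (General bound).** *For every $w\in\operatorname{dom}f$ and $N\ge1$,*

$$
G_N\le\tfrac12\|e^0\|_P^2-\tfrac12\|e^N\|_P^2+\sum_{i=1}^N(\varepsilon^i+\Delta_i), \tag{6}
$$

*where*

- *(a) $\Delta_i=0$ under M.2;*
- *(b) $\Delta_i=\frac12\|e^i\|^2$ under M.1;*
- *(c) $\Delta_i=\frac12\|e^i\|^2-\frac{1-\mu}2\|e^i+r^i\|^2$ under M.1 and P.2.*

*Proof.* Let $\phi_i$ and $d_i$ be as in Definitions 1 and 2, with $q=f$, $p=w^i$ and $\Gamma=\Gamma^i=(\Gamma_1^i,\Gamma_2^i)$. Since $f$ is separable, $w^i$ has the same type as its two blocks, with tolerance $\varepsilon^i$.

Substituting $u^i$ in (3) gives $\Gamma_1^i=\Sigma_1x^{i-1}+A^\top H(Ax^i-u^i)$ and $\Gamma_2^i=z^{i-1}-B^\top Hu^i$. Together these say

$$
\Gamma^i-w^i+K^\top Hu^i=P(e^{i-1}-e^i). \tag{7}
$$

Take the inner product with $e^i$, use $\langle P(a-b),b\rangle\le\frac12\|a\|_P^2-\frac12\|b\|_P^2$, and sum:

$$
G_N=\sum_{i=1}^N\Big[d_i(w)+\langle P(e^{i-1}-e^i),e^i\rangle\Big]\le\tfrac12\|e^0\|_P^2-\tfrac12\|e^N\|_P^2+\sum_{i=1}^Nd_i(w). \tag{8}
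$$

Under M.2 we have $d_i(w)\le\varepsilon^i$, which proves (a). Under M.1, (1) gives $d_i(w)\le\varepsilon^i+\frac12\|e^i\|^2-[\phi_i(w)-\inf\phi_i]$. The bracket is nonnegative, which proves (b). Under P.2 it is at least $\frac{1-\mu}{2}\|\bar w^i-w\|^2$ by Lemma 1, which proves (c). ∎

**Corollary 1 (Deterministic bounds).** *Under M.2,*

$$
G_N\le\tfrac12\|e^0\|_P^2+\sum_{i=1}^N\varepsilon^i, \tag{9}
$$

*and, for every vector $r$,*

$$
G_N\le\tfrac12\|e^0\|_P^2+\sum_{i=1}^N\varepsilon^i-\langle Pr,e^N\rangle+\tfrac12\|r\|_P^2. \tag{10}
$$

*Under M.1, in the convex case,*

$$
G_N\le\tfrac12\|e^0\|_P^2+\sum_{i=1}^N\varepsilon^i-\sum_{i=1}^N\langle r^i,e^i\rangle. \tag{11}
$$

*Proof.* Inequalities (9) and (10) follow from part (a), since $\|e^N\|_P^2\ge0$ and $\|e^N-r\|_P^2\ge0$. For (11), part (c) with $\mu=0$ gives $\Delta_i=-\langle r^i,e^i\rangle-\frac12\|r^i\|^2$. ∎

For type-2 errors, (9) is the bound of [3, Theorem 2] with its nonnegative residual terms deleted. For convex $f$, Jensen's inequality $f(\frac1N\sum_iw^i)\le\frac1N\sum_if(w^i)$ then gives [3, Corollary 1].

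For type-1 errors, (11) replaces the single residual term in (5) by one term for each iteration.

With $r=r^N$, (10) differs from (5) only by $\frac12\|r^N\|_P^2$. The next result gives conditions for removing this term.

**Theorem 2 (The signed bound).** *Assume M.2, P.3 and the convex case of P.2. Then (5) holds for every $w\in\operatorname{dom}f$ and $N\ge1$.*

*Proof.* In (8), use $d_i(w)\le\varepsilon^i$ for $i<N$. The terms with index $N$ split into an $x$-block and a $z$-block. Dropping indices in the $x$-block, it suffices to show

$$
d(x)\le\varepsilon+\tfrac12\|e\|_\Sigma^2-\langle\Sigma r,e\rangle \tag{12}
$$

with $\Sigma=\Sigma_1$. The same argument with $\Sigma=I$ covers the $z$-block.

We have $d(x)\le\varepsilon$. By (1) and Lemma 1, we also have

$$
d(x)=d(\bar x)-\tfrac12\|r\|^2-[\phi(x)-\phi(\bar x)]+\tfrac12\|e\|^2\le\varepsilon-\langle r,e+r\rangle.
$$

Hence $d(x)\le\varepsilon-\theta\langle r,e+r\rangle$ for every $\theta\in[0,1]$. In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_j\in(0,1]$, inequality (12) therefore follows from

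$$
\sum_j\Big[\theta r_j^2+(\theta-\sigma_j)r_je_j+\tfrac12\sigma_je_j^2\Big]\ge0.
$$

Each summand is nonnegative if $(\theta-\sigma_j)^2\le2\theta\sigma_j$, that is, if $2-\sqrt3\le\sigma_j/\theta\le2+\sqrt3$. Since $\kappa=(2+\sqrt3)^2$, P.3 ensures this for $\theta=\sqrt{\sigma_{\min}\sigma_{\max}}$. ∎

### C. Scenario 2: Random errors

Theorem 1 holds for every realization of the errors, so only its last sum needs to be estimated. Conditional mean independence is mentioned in the abstract of [3] but is missing from its formal assumptions. Section III-C shows that it cannot be omitted.

**Theorem 3 (Probabilistic bounds).** *Assume M.3, and fix $N\ge1$ and $\gamma>0$.*

*(a) Under M.2, with probability at least $1-\exp(-\gamma^2/2)$,*

$$
\frac{G_N}N\le\frac{\|e^0\|_P^2}{2N}+\bar\varepsilon+\frac{\gamma\varepsilon_0}{\sqrt N}. \tag{13}
$$

*(b) Under M.1 and M.4, in the convex case, with probability at least $1-2\exp(-\gamma^2/2)$,*

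$$
\frac{G_N}N\le\frac{\|e^0\|_P^2}{2N}+2\bar\varepsilon+\frac{2\gamma(\varepsilon_0+R\sqrt{\varepsilon_0})}{\sqrt N}. \tag{14}
$$

*Proof.* Let $S_g=\sum_{i=1}^N(\varepsilon_g^i-\bar\varepsilon_g)$, and define $S_h$ likewise. The Cauchy–Schwarz inequality and Lemma 2(i) give

$$
\mathbb E\exp\big(t(S_g+S_h)\big)\le\big[\mathbb E\exp(2tS_g)\,\mathbb E\exp(2tS_h)\big]^{1/2}\le\exp(t^2N\varepsilon_0^2/2).
$$

By Lemma 2(ii), outside an event of probability at most $\exp(-\gamma^2/2)$,

$$
\sum_{i=1}^N\varepsilon^i\le N\bar\varepsilon+\gamma\varepsilon_0\sqrt N. \tag{15}
$$

Together with (9), this proves (a).

For (b), Lemma 1 gives $\|r_x^i\|^2\le2\varepsilon_g^i$ and $\|r_z^i\|^2\le2\varepsilon_h^i$. In Theorem 1(c) we therefore have

$$
\Delta_i=\tfrac12\|r^i\|^2-\langle r^i,\bar w^i-w\rangle\le\varepsilon^i-\langle r_x^i,\bar x^i-x\rangle-\langle r_z^i,\bar z^i-z\rangle.
$$

By M.4, these $2N$ inner products are martingale differences of absolute value at most $R\sqrt{2\varepsilon_0}$. By Lemma 2, the negative of their sum exceeds $2\gamma R\sqrt{N\varepsilon_0}$ with probability at most $\exp(-\gamma^2/2)$. A union bound with (15), inserted in (6), proves (14). ∎

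Under M.2 and M.3, part (a) gives the bound of [3, Theorem 3], and Jensen's inequality gives that of [3, Corollary 2]. In both, the residual terms disappear and the bound on the failure probability is divided by four.

## III. COUNTEREXAMPLES AND SHARPNESS

### A. Setup

The first two examples are scalar. Take $A=1$, $B=-1$, $c=0$, $L=1$, $\lambda=2$ and $g=h=q$. Then $H=\Sigma_1=\Sigma_2=\frac12$, so the matrix assumptions of [3] hold.

Start from $x^0=z^0=s$ and $v^0=0$, and suppose that $s$ is an admissible approximation of $\operatorname{prox}_q(s)$. Then

$$
x^i=z^i=\Gamma_1^i=\Gamma_2^i=s,\qquad u^i=v^i=0
$$

is a run of (3). If $s^\star$ minimizes $q$, then $w=(s^\star,s^\star)$ solves (2), and

$$
G_N=2N\big(q(s)-q(s^\star)\big),\qquad \tfrac12\|e^i\|_P^2=\tfrac34(s-s^\star)^2.
$$

### B. A nonconvex problem without errors

Let $q(y)=\frac\mu2\max\{1-y^2,0\}$ with $0<\mu<1$, and take $s=0$ and $s^\star=1$. The function $q$ is Lipschitz. It is lower-$\mathcal C^2$ and satisfies P.2, because $q(y)+\frac\mu2y^2=\frac\mu2\max\{1,y^2\}$ is convex.

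The unique minimizer of $q(y)+\frac12y^2$ is $0$. The constant run is therefore exact, with $\varepsilon^i=0$ and $r^i=0$. Inequality (5) becomes

$$
\mu N\le\tfrac34,
$$

which is false for large $N$. The invalid step is [3, (48)–(49)], where a global subgradient inequality is applied to a nonconvex function.

Here $\Delta_i=\mu$, so Theorem 1(c) holds with equality. For $\mu=1$, the point $0$ still minimizes $q(y)+\frac12y^2$, and Theorem 1(b) holds with equality.

### C. A convex problem with type-1 errors

Let $q(y)=|y|$, $s=1$ and $s^\star=0$. The function $|y|+\frac12(y-1)^2$ has minimum $\frac12$ at $0$ and value $1$ at $1$. The constant run therefore satisfies M.1 with $\varepsilon_g^i=\varepsilon_h^i=\frac12$.

We have $e^i=(1,1)$ and $r^i=-(1,1)$ for $i\ge1$. An exact run reaches the origin in one step and stays there, so it gives the same residuals. Inequality (5) becomes

$$
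2N\le N+\tfrac94,
$$

which is false for $N\ge3$. The invalid step is [3, (51)–(52)], where type-1 errors are treated as type 2.

This run also contradicts Theorems 2 and 3 and Corollaries 1 and 2 of [3]. Their left sides equal $2$, while their right sides tend to $1$ for any fixed $\gamma$. In contrast, Theorem 1(c) holds with equality, since $\Delta_i=1$.

The same run satisfies M.2 with $\varepsilon_g^i=\varepsilon_h^i=1$. With these tolerances, Theorem 1(a) holds with equality.

Finally, toss one fair coin to choose between this type-2 run and the exact run. The tolerances are bounded and stationary, with $\bar\varepsilon=1$, yet $G_N/N=2$ for all $N$ with probability $\frac12$. Stationarity alone therefore gives neither (13) nor [3, Theorem 3], even for type-2 errors.

### D. Optimality of the threshold $7+4\sqrt3$

Let $0<\sigma_2<\sigma_1<1$ and $\mathbf 1=(1,1)$. In $\mathbb R^2$, take

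$$
A=I,\quad B=0,\quad \lambda=1,\quad L=\operatorname{diag}(1-\sigma_1,1-\sigma_2),\quad c=(1-\sqrt3,\,1+\sqrt3),
$$

with $g(y)=\max\{0,y_1+y_2-2\}$ and $h=0$. Then $\Sigma_1=\operatorname{diag}(\sigma_1,\sigma_2)$, $\Sigma_2=I$, and $w=(c,0)$ solves (2).

Start from $x^0=z^0=0$ and $v^0=c-H^{-1}\mathbf 1$, so that $\Gamma_1^1=\bar x^1=\mathbf 1$. The point $x^1=0$ is of type 2 with tolerance $2$, since its defect is $y_1+y_2-g(y)\le2$. The step $z^1=0$ is exact.

We have $Hu^1=-\mathbf 1$ and $g(0)=g(c)=0$, so $G_1=\langle\mathbf 1,c\rangle=2$. The right side of (5) is

$$
2+\tfrac12\|c\|_{\Sigma_1}^2+\langle\Sigma_1\mathbf 1,c\rangle=2+(2\sqrt3-3)(\kappa\sigma_2-\sigma_1).
$$

Thus (5) fails whenever $\sigma_1/\sigma_2>\kappa$, even for convex functions and type-2 errors. The constant in P.3 cannot be increased, and the insertion of residual terms in [3, (71)–(73)] is not valid in general.

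## IV. CONCLUSION

The main theorem of [3] is false under its printed hypotheses. Identity (7) and one telescoping sum give a corrected bound that is attained in each of its three cases.

For $\varepsilon$-subgradient errors, this bound recovers and strengthens the four estimates derived in [3], with conditional mean independence assumed for the probabilistic ones. For convex objectives it also yields the original signed inequality, up to an optimal condition number. For errors measured by the subproblem objective, a correction is needed at every iteration.

## APPENDIX: STANDARD FACTS

**Lemma 1 (Quadratic growth).** *Let $\phi$ be proper and closed, with $\phi-\frac\nu2\|\cdot\|^2$ convex for some $\nu>0$. Then $\phi$ has a unique minimizer $\bar y$, and $\phi(y)-\phi(\bar y)\ge\frac\nu2\|y-\bar y\|^2$ for all $y$.*

*Proof.* A proper convex function has an affine minorant. Hence $\phi$ is coercive and, being closed, attains its minimum at some $\bar y$. For $y\in\operatorname{dom}\phi$ and $0<t<1$,

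$$
0\le\phi(\bar y+t(y-\bar y))-\phi(\bar y)\le t[\phi(y)-\phi(\bar y)]-\tfrac\nu2t(1-t)\|y-\bar y\|^2.
$$

Divide by $t$ and let $t\downarrow0$. The resulting inequality also gives uniqueness. ∎

**Lemma 2 (Hoeffding–Azuma).**

*(i) If $X_1,\dots,X_n$ are martingale differences, each lying in a fixed interval of length $\ell$, then $\mathbb E\exp(t\sum_jX_j)\le\exp(nt^2\ell^2/8)$ for all real $t$.*

*(ii) If $\tau\ge0$ and $\mathbb E\exp(tS)\le\exp(t^2\tau^2/2)$ for all $t>0$, then $\Pr(S>\gamma\tau)\le\exp(-\gamma^2/2)$ for all $\gamma>0$.*

*Proof.* For (i), see [10] and [11]. Part (ii) is Markov's inequality with $t=\gamma/\tau$, or with $t\to\infty$ if $\tau=0$. ∎
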